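# Quasi-Polynomial Boolean Models for Probabilistic Constraints of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint with $T$ random right-hand sides can have exponentially many scenarios and require exponentially many patterns. We show that the size of an approximate Boolean model is governed by a different parameter. A random vector has *width* $w$ if it can be generated one component at a time from independent, finitely supported inputs using $w$ real registers, each update being monotone in a single register. Cumulative demands for $d$ correlated items, independent across periods, have width $d$. Monotone hidden Markov models have width 1, and flows of independent demands on a tree have width $O(\log T)$.

For a probability level $p=1-\varepsilon\ge 1/2$, we construct a decision diagram of size $\exp(O(w\delta^{-2}\log^5(wT/\delta\varepsilon)))$ that separates violation probability at most $\varepsilon$ from violation probability above $(1+\delta)\varepsilon$. For the given row order, fixed $p$, and $w^{-1/2}\le\delta\le1/60$, the exponent is optimal up to logarithmic factors. The diagram gives a convex hull formulation of the approximated constraint. It also gives an approximation scheme for stagewise problems that loses a factor $1+\delta$ in risk and nothing in cost. For fixed width and nonnegative separable costs, we obtain a polynomial-time scheme with an arbitrarily small loss in both.

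*Subject classifications:* Programming: stochastic; probabilistic constraint; Boolean function; decision diagram; approximation scheme.

## 1. Problem Setting, Literature Review, and Contributions

We study the problem

$$
\begin{aligned}
\min\ & q^{\mathsf T}x\\
\text{subject to }\ & Ax\ge b,\quad x\ge0,\\
& \mathbb P(h_tx\ge\xi_t,\ t=1,\dots,T)\ge p,
\end{aligned}\tag{1}
$$

where $\xi$ has finite support and its components may be dependent. Let $F$ be the distribution function of $\xi$, and let $Z_p=\{z:F(z)\ge p\}$. Throughout, $\varepsilon=1-p\in(0,1/2]$.

Lejeune (2012) regards the pair $(F,p)$ as a partially defined Boolean function of cut point variables. He extends it as a disjunctive normal form (DNF) whose terms, the $p$-patterns, are sufficient vectors of bounds. The purpose is a model whose size does not follow the number of scenarios, and his experiments reach 50,000 scenarios with up to 20 rows.

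The number of rows remains an obstacle. His deterministic equivalent has a constraint for each $p$-insufficient point of a $T$-dimensional grid, and a DNF can need $2^{T/4}$ patterns even for independent rows (Proposition 14). We ask when $(F,p)$ has a small extension although $T$ is large and the rows are strongly dependent.

### 1.1. Literature Review

One family of methods generates the $p$-efficient points of Prékopa (1990) or works with their convex hull (Dentcheva et al., 2000). For independent rows, finding a cheapest such point is a knapsack problem. The Boolean approach is closely related and has been carried over to random technology matrices (Kogan and Lejeune, 2014).

A second family assigns a binary variable to each scenario, often after sampling (Luedtke and Ahmed, 2008). The resulting problem is NP-hard (Luedtke et al., 2010). Liu and Küçükyavuz (2018) and Gicquel and Cheng (2018) develop scenario-based methods for lot sizing. Angulo (2020) gives integer formulations for some exponentially large scenario sets. These methods do not come with running times subexponential in $T$. Convex inner approximations (Nemirovski and Shapiro, 2006) are efficient but can be very conservative.

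Approximation schemes are known for a constraint on a single sum of independent variables (Goel and Indyk, 1999) and for some expected-cost dynamic programs (Halman and Nannicini, 2019). Joint constraints can be treated by dynamic programming when randomized feedback policies are allowed (Schmid et al., 2023). In (1), however, one deterministic plan must satisfy all rows.

### 1.2. Motivation and Contributions

Suppose that the bounds on the first $t$ rows have been chosen. Their effect on the remaining rows is described by a measure, namely the law of the realizations that have not yet violated a bound. The direct approach rounds this measure to accuracy about $\delta\varepsilon/T$ after every row. Even on the real line, exponentially many measures can be distinguished at that accuracy.

We avoid this by recording only the probability mass *lost* since an earlier stage. The earlier stages are chosen so that each unit of lost mass is charged for rounding $O(\log T)$ times. An entropy argument then shows that few losses are distinguishable. The results are as follows.

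- Theorem 8 constructs a decision diagram whose size has logarithm $O(w\delta^{-2}\log^5(wT/\delta\varepsilon))$, whatever the number of scenarios. This size is quasi-polynomial in $T$ when $\delta$ is fixed, $w$ is polylogarithmic, and $1/\varepsilon$ is polynomial. No convexity, stationarity, or decay of correlation is assumed.
- Theorems 10–12 derive a linear formulation and two approximation schemes.
- Theorem 13 shows that the factor $w\delta^{-2}$ is necessary in the given row order when $w^{-1/2}\le\delta\le 1/60$.

We know of no earlier guarantee of this kind, subexponential in $T$, for correlated items, hidden monotone chains, or tree flows with arbitrary discrete inputs.

Several tools are borrowed. Lemma 4 adapts the quantile rounding of monotone branching programs (Meka and Zuckerman, 2013; Gopalan et al., 2011). Lemma 6 is the multiplicative weights argument of Hardt and Rothblum (2010), a relative of weak regularity (Frieze and Kannan, 1999). The binary schedule in Section 3.2 comes from merge-and-reduce methods (Bentley and Saxe, 1980; Chazelle and Matoušek, 1996). Node merging and flow formulations are standard for decision diagrams (Bergman et al., 2016). Theorem 13 is in the spirit of lower bounds for cut sketches (Andoni et al., 2016).

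Section 2 defines width and selects the cut points. Section 3 builds the diagram, Section 4 applies it to optimization, and Section 5 proves the lower bounds.

## 2. Register Models and Their Binarization

We allow two-sided requirements. For a sequence $I=(I_1,\dots,I_T)$ of intervals, the *risk* is

$$r(I)=1-\mathbb P(\xi_t\in I_t,\ t=1,\dots,T).$$

Problem (1) corresponds to $I_t=(-\infty,h_tx]$. A *box* is a product of intervals, which may be empty or unbounded.

### 2.1. Width of a Random Vector

**Definition 1** *A **register model of width** $w\ge1$ for $\xi$ consists of independent, finitely supported random elements $\zeta_1,\dots,\zeta_T$ and a recursion*

$$X_0=0\in\mathbb R^w,\qquad (X_t,\xi_t)=\Phi_t(X_{t-1},\zeta_t).$$

*For each value of $\zeta_t$, each of the $w+1$ components of $\Phi_t(\cdot,\zeta_t)$ must be a nondecreasing or nonincreasing function of a single coordinate.*

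The preimage of an interval under a monotone function is an interval, and an intersection of boxes is a box. Hence:

$$\text{the preimage of a box under }\Phi_t(\cdot,\zeta_t)\text{ is a box.}\tag{2}$$

Our algorithms receive the model as input. We write $\sigma$ for the sum of the support sizes of the $\zeta_t$. The number of scenarios can be as large as their product. Running times count arithmetic operations, comparisons, and evaluations of the $\Phi_t$.

**Proposition 2** *The following random vectors have register models of the stated width.*

*(i) The cumulative demands for $d$ items, if demand vectors of different periods are independent: width $d$. The dependence between items is arbitrary.*

*(ii) Observations $\xi_t=g_t(X_t,\zeta_t)$ of a scalar chain $X_t=f_t(X_{t-1},\zeta_t)$, if $f_t$ and $g_t$ are monotone in their first argument: width 1.*

*(iii) Linear forms $\xi_t=\sum_{s\le t}b_{ts}^{\mathsf T}\zeta_s$, if for every $t$ the vectors $(b_{j1},\dots,b_{jt})$, $j>t$, lie on at most $w$ lines through the origin: width $w$.*

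*(iv) The total demands of the subtrees of a rooted tree with independent demands at its $T$ nodes, in a suitable order: width $1+\lfloor\log_2T\rfloor$.*

**Proof:** *(i)* Keep one register per item. Add the demand vector at the first row of each period, and output the registers in turn.

*(ii)* A composition of monotone functions is monotone.

*(iii)* After stage $t$, store for each line the partial sum $\sum_{s\le t}b_{js}^{\mathsf T}\zeta_s$ of one row $j>t$ that spans it. Each new register, and $\xi_t$, is a multiple of an old register plus a function of $\zeta_t$.

*(iv)* List the nodes in postorder, visiting a largest child subtree first. Once node $v$ has been listed, the remaining rows with a nonzero partial sum are ancestors of $v$. A node on the path from the root to $v$ has the same partial sum as its parent if it is the first child. Otherwise its subtree has at most half the size of its parent's, which happens at most $\log_2T$ times along the path. Now apply (iii). □

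Case (ii) includes first-order autoregressions, queue lengths, and one-factor models with arbitrary loadings, all with observation noise. Case (iv) describes the loads in a radial distribution network or a river system. By (i) with one period, every finitely supported distribution on $\mathbb R^T$ has width at most $T$.

### 2.2. Extensions by Decision Diagrams

**Definition 3** *A **decision diagram** is a directed multigraph with layers $0,\dots,T$ and a single root in layer 0. At each node of layer $t-1$, every interval $I_t$ selects exactly one arc to layer $t$. Each input $I$ thus determines a path to a terminal node. The diagram is a **$\delta$-extension** of $(F,p)$ if its terminals are marked so that it accepts every $I$ with $r(I)\le\varepsilon$ and rejects every $I$ with $r(I)>(1+\delta)\varepsilon$.*

The Boolean function is left undefined on a narrow band of risks. Some tolerance is needed for an efficient construction, since evaluating the distribution function of a sum of independent two-point variables is #P-hard (Kleinberg et al., 2000).

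### 2.3. Selection of Cut Points

**Lemma 4** *Let $0<\gamma<1$ and $G=\lfloor2/\gamma\rfloor+1$. A register model of width $w$ can be replaced by one of the same width in which, at every stage, each register and the output take at most $G$ values, and whose risk $\hat r$ satisfies*

$$|\hat r(I)-r(I)|\le2(w+1)T\gamma\quad\text{for all }I.$$

*The replacement takes time polynomial in $G^w$ and $\sigma$.*

**Proof:** Let $Y$ be a finitely supported real random variable. Scan its support from left to right. Start a group with the next unused point, and extend the group as long as its probability stays at most $\gamma$. Every group is then a single point or has probability at most $\gamma$. Two consecutive groups have total probability above $\gamma$, so there are at most $G$ groups.

Let $\rho$ send each group to its smallest point, and extend $\rho$ to a nondecreasing function on $\mathbb R$ with the same range. An interval splits at most two groups, and neither is a single point. Thus, with probability at least $1-2\gamma$, the interval contains both or neither of $Y$ and $\rho(Y)$.

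For $t=1,\dots,T$ in turn, compose each component of $\Phi_t$ with such a map, built from the law of that component in the current model. The result still satisfies Definition 1.

Consider the modification of stage $t$, and condition on $\zeta_{t+1},\dots,\zeta_T$. By (2), the values of $(X_t,\xi_t)$ for which rows $t,\dots,T$ hold form a box. The conditioning does not affect the law of $(X_t,\xi_t)$, so rounding changes membership in this box with probability at most $2(w+1)\gamma$. Earlier rows are unchanged. Summing over $t$ gives the bound. The required laws are computed by a forward recursion on at most $G^w$ states. □

We now work with this rounded model and denote its maps by $\hat\Phi_t$. The range $C_t$ of the rounding of $\xi_t$ is the set of *cut points* of row $t$. The registers lie in a product grid $\Omega_t$ with at most $G^w$ points, on which boxes cut out at most $G^{2w}$ different subsets. Define matrices

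$$Q_t^{I_t}(x,y)=\mathbb P\big(\hat\Phi_t(x,\zeta_t)\in\{y\}\times I_t\big),\qquad x\in\Omega_{t-1},\ y\in\Omega_t .$$

The matrix $Q_t^{I_t}$ depends only on $I_t\cap C_t$. It is entrywise at most the stochastic matrix $P_t=Q_t^{\mathbb R}$.

We treat measures as row vectors and write $|\mu|$ for the mass of a nonnegative measure. If $\mu_0$ is the unit mass at $X_0$, then

$$\hat r(I)=1-\big|\mu_0Q_1^{I_1}\cdots Q_T^{I_T}\big|.\tag{3}$$

For a signed measure $\Delta$ on $\Omega_t$, let $\|\Delta\|=\max_B|\Delta(B)|$, where $B$ ranges over all boxes.

**Lemma 5** *Every signed measure $\Delta$ on $\Omega_{t-1}$ satisfies $\|\Delta Q_t^{I_t}\|\le\|\Delta\|$.*

**Proof:** For a box $B$,

$$(\Delta Q_t^{I_t})(B)=\mathbb E\,\Delta\big(\{x:\hat\Phi_t(x,\zeta_t)\in B\times I_t\}\big).$$

By (2), the set on the right is a box. □

## 3. Construction of a Compact Extension

### 3.1. Number of Distinguishable Losses

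A measure dominated by a known one can be described approximately by a short list of boxes.

**Lemma 6** *Let $\pi$ and $\pi_0$ be probability measures on $\Omega_t$ with $\pi\le\pi_0/m$, and let $\alpha>0$. There are boxes $B_1,\dots,B_n$ and signs $s_1,\dots,s_n$, with $n\le\ln(1/m)/(2\alpha^2)$, such that the probability measure*

$$\pi_n\ \propto\ \pi_0\exp\Big(4\alpha\sum_{i=1}^n s_i\mathbf 1_{B_i}\Big)$$

*satisfies $\|\pi-\pi_n\|\le\alpha$.*

**Proof:** While $\|\pi-\pi_i\|>\alpha$, append a box $B$ and a sign $s$ with $s(\pi(B)-\pi_i(B))>\alpha$. Let $D_i=\sum_x\pi(x)\ln(\pi(x)/\pi_i(x))$ be the relative entropy. Hoeffding's lemma gives

$$
D_i-D_{i+1}=4\alpha s\,\pi(B)-\ln\mathbb E_{\pi_i}e^{4\alpha s\mathbf 1_B}
\ \ge\ 4\alpha s\big(\pi(B)-\pi_i(B)\big)-2\alpha^2\ >\ 2\alpha^2 .
$$

Since $D_0\le\ln(1/m)$ and every $D_i$ is nonnegative, the process stops within the stated number of steps. □

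**Lemma 7** *Let $0<\theta,\eta<1$, and let $\nu$ be a nonnegative measure on $\Omega_t$ with $|\nu|\le1$. Consider a family of measures $\kappa$ with $0\le\kappa\le\nu$, any two of which satisfy*

$$\|\kappa-\kappa'\|>\theta\max\{|\kappa|,|\kappa'|\}+\eta.\tag{4}$$

*The family has at most*

$$K=1+\eta^{-1}\big(2G^{2w}+1\big)^{2\theta^{-2}\ln(1/\eta)}$$

*members.*

**Proof:** Nonnegative measures satisfy $\|\kappa-\kappa'\|\le\max\{|\kappa|,|\kappa'|\}$. Hence at most one member has mass at most $\eta$.

For every other member, apply Lemma 6 with $\pi=\kappa/|\kappa|$, $\pi_0=\nu/|\nu|$, $m=\eta$, and $\alpha=\theta/2$. Record the list of signed boxes and the integer $\lfloor|\kappa|/\eta\rfloor$. There are at most $K-1$ possible records.

If two members had the same record, their normalizations would be within distance $\theta$ and their masses within $\eta$. This would give $\|\kappa-\kappa'\|\le\theta|\kappa|+\eta$, contrary to (4). □

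The additive accuracy $\eta$ will have to be of order $\delta\varepsilon/T$, but it enters the exponent only through its logarithm. The next section shows that the relative accuracy $\theta$ need only be of order $\delta/\log T$.

### 3.2. Node Merging

**Theorem 8** *Let $\xi$ have a register model of width $w$, let $0<\varepsilon\le1/2$, and let $0<\delta<1$. There are sets $C_t$ of $O(wT/\delta\varepsilon)$ cut points and a decision diagram with at most*

$$S=\exp\!\Big(O\Big(\frac{w}{\delta^2}\log^5\frac{wT}{\delta\varepsilon}\Big)\Big)\tag{5}$$

*nodes and arcs that has the following properties.*

*(i) The arc selected by $I_t$ depends only on $I_t\cap C_t$.*

*(ii) Each terminal carries a number, and the number $\tilde r(I)$ reached by any input $I$ satisfies*

$$|\tilde r(I)-r(I)|\le\delta\max\{r(I),\varepsilon\}.$$

*The diagram can be constructed deterministically in time $S\cdot\mathrm{poly}(\sigma)$. The constant implicit in (5) is absolute.*

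**Proof:** Set

$$\ell=\lfloor\log_2T\rfloor+1,\qquad\theta=\frac{\delta}{4\ell},\qquad\eta=\frac{\delta\varepsilon}{8T},\qquad\gamma=\frac{\eta}{2(w+1)}.$$

Apply Lemma 4, so that $|\hat r-r|\le T\eta$.

For $t\ge1$, let $t^-=t-2^v$, where $2^v$ is the largest power of two dividing $t$. This operation clears the lowest nonzero binary digit. Since $t-1=t^-+(2^v-1)$, applying it $v$ times to $t-1$ also gives $t^-$. For example, $12^-=8$, and $11\to10\to8$.

*(a) Construction.* Each node $x$ in layer $t$ carries a nonnegative measure $\mu_x$ on $\Omega_t$, and the root carries $\mu_0$. For $t\ge1$, the node also has an *anchor* $a(x)$ in layer $t^-$. We maintain the property that every path from the root to $x$ passes through $a(x)$.

Suppose that layer $t-1$ has been built. Form one *candidate* for each node $y$ in that layer and each possible set $I_t\cap C_t$. The candidate's measure is $\mu=\mu_yQ_t^{I_t}$. Its anchor $a$ is the node in layer $t^-$ reached from $y$ by following anchors zero or more times. Every path to $y$ passes through $a$.

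Process the candidates in order of nondecreasing mass. If a node $x$ already created in layer $t$ has $a(x)=a$ and

$$\|\mu-\mu_x\|\le\theta\big(|\mu_a|-|\mu_x|\big)+\eta,\tag{6}$$

direct the candidate's arc from $y$ to $x$. Otherwise create a node $x$ with $\mu_x=\mu$ and $a(x)=a$, direct the arc to it, and call $y$ its *parent*. Both cases preserve the anchor property. A terminal $x$ carries the number $1-|\mu_x|$.

*(b) Size.* Fix a node $a$ in layer $t^-$ and put $\nu=\mu_aP_{t^-+1}\cdots P_t$, so that $|\nu|=|\mu_a|$.

Let $x$ be a node in layer $t$ with anchor $a$. The chain of parents of $x$ passes through $a$. Hence $\mu_x$ equals $\mu_a$ times a product of matrices $Q_s^{I_s}$, and $0\le\mu_x\le\nu$. The *loss* $\kappa_x=\nu-\mu_x$ therefore satisfies

$$0\le\kappa_x\le\nu,\qquad|\kappa_x|=|\mu_a|-|\mu_x|.$$

Suppose that $x'$ has the same anchor and was created after $x$. The processing order gives $|\kappa_x|\ge|\kappa_{x'}|$, and the failure of (6) is exactly (4). By Lemma 7, at most $K$ nodes of layer $t$ have anchor $a$.

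Layer $t$ thus has at most $K$ times as many nodes as layer $t^-$. As $t$ has at most $\ell$ nonzero binary digits, every layer has at most $K^\ell$ nodes. Each node has at most $G^2$ outgoing arcs. Moreover,

$$\ell\ln K=O\big(w\,\ell^3\delta^{-2}\ln G\,\ln(1/\eta)\big),$$

which gives (5). A test of (6) involves at most $G^{2w}$ boxes and $G^w$ states, so the time bound follows as well.

*(c) Accuracy.* Let $x_0,\dots,x_T$ be the path of an input $I$, and put $m_t=|\mu_{x_t}|$. A candidate is directed only to a node of no greater mass, so

$$1=m_0\ge m_1\ge\dots\ge m_T=1-\tilde r(I).$$

Let $\Delta_t=\mu_{x_t}-\mu_{x_{t-1}}Q_t^{I_t}$. The anchor of $x_t$ is $x_{t^-}$. Either $\Delta_t=0$ or (6) holds, and in both cases

$$\|\Delta_t\|\le\theta(m_{t^-}-m_t)+\eta .$$

We also have the telescoping identity

$$\mu_{x_T}-\mu_0Q_1^{I_1}\cdots Q_T^{I_T}=\sum_{t=1}^T\Delta_t\,Q_{t+1}^{I_{t+1}}\cdots Q_T^{I_T}.$$

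The whole space is a box, so (3) and Lemma 5 give

$$|\tilde r-\hat r|\le\theta\sum_{t=1}^T(m_{t^-}-m_t)+T\eta.$$

The ranges $(t^-,t]$ have at most $\ell$ different lengths, and ranges of equal length are disjoint. Since $m_t$ is nonincreasing, the terms belonging to one length sum to at most $m_0-m_T=\tilde r$. Consequently,

$$|\tilde r-r|\le\theta\ell\,\tilde r+2T\eta=\frac\delta4(\tilde r+\varepsilon).$$

Substituting $\tilde r\le r+|\tilde r-r|$ yields $|\tilde r-r|\le\frac\delta3(r+\varepsilon)\le\delta\max\{r,\varepsilon\}$. □

From here on, $S$ denotes a bound of the form (5), possibly with a larger constant.

**Corollary 9** *Under the assumptions of Theorem 8, a $\delta$-extension of $(F,p)$ of size $S$ with property (i) can be constructed in time $S\cdot\mathrm{poly}(\sigma)$.*

**Proof:** Apply Theorem 8 with $\delta/4$, and accept when $\tilde r\le(1+\delta/4)\varepsilon$. Every input with $r\le\varepsilon$ is accepted. If $r>(1+\delta)\varepsilon$, then

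$$\tilde r>(1-\delta/4)(1+\delta)\varepsilon\ge(1+\delta/2)\varepsilon,$$

and the input is rejected. □

## 4. Reformulation and Solution of Probabilistic Problems

### 4.1. Linear Formulation

Take the diagram of Corollary 9. Keep only the arcs selected by intervals $(-\infty,c]$ with $c\in C_t$, and label such an arc $e$ with $c_e=c$. Let $E_t$ be the set of remaining arcs into layer $t$. Consider the system

$$
\begin{aligned}
&f\ge0\text{ is a unit flow from the root to the accepting terminals},\\
&u_{ct}=\sum_{e\in E_t:\ c_e=c}f_e,\qquad c\in C_t,\ t=1,\dots,T,\\
&z_t\ge\sum_{c\in C_t}c\,u_{ct},\qquad t=1,\dots,T.
\end{aligned}\tag{7}
$$

**Theorem 10** *Under the assumptions of Theorem 8, let $Y$ be the set of $z$ for which (7) has a solution with binary $u$. Then*

$$Z_p\subseteq Y\subseteq Z_{p-\delta\varepsilon},$$

*and the continuous relaxation of (7) projects onto $\operatorname{conv}Y$.*

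**Proof:** A unit flow is a convex combination of accepting paths. If $u$ is binary, all these paths have the same labels. Hence $Y$ consists of the vectors that dominate the label vector of an accepting path, and the relaxation describes their convex hull. Each such label vector has risk at most $(1+\delta)\varepsilon$, so $Y\subseteq Z_{p-\delta\varepsilon}$.

Now let $z\in Z_p$. The input with $I_t=(-\infty,z_t]$ is accepted. No set $I_t\cap C_t$ is empty: otherwise $z_t$ could be lowered below the support of $\xi_t$ without changing the path, and an input of risk 1 would be accepted. Rounding each $z_t$ down to a cut point preserves the path. Thus $z\in Y$. □

Setting $z_t=h_tx$ gives a mixed-integer approximation of (1) for arbitrary $A$ and $h_t$. As in Lejeune (2012), there is one binary variable per cut point. In addition, the linear relaxation of the probabilistic constraint lies between $\operatorname{conv}Z_p$ and $\operatorname{conv}Z_{p-\delta\varepsilon}$. One linear program of size $S$, together with the deterministic constraints, therefore brackets the convexification of Dentcheva et al. (2000).

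### 4.2. Stagewise Problems

A *stagewise problem* is given by a directed multigraph with layers $0,\dots,T$ and $M$ arcs. Each arc into layer $t$ carries a cost and an interval $I_t$. A *plan* is a path from layer 0 to layer $T$, and we seek a cheapest plan with $r(I)\le\varepsilon$.

**Theorem 11** *Under the assumptions of Theorem 8, consider a feasible stagewise problem. In time $S\cdot\mathrm{poly}(M,\sigma)$, one can find a plan whose cost is at most the optimal value and whose risk is at most $(1+\delta)\varepsilon$.*

**Proof:** Form the layerwise product of the given graph and the diagram of Corollary 9. An arc with interval $I_t$ moves the second coordinate along the arc that $I_t$ selects. Compute a shortest path whose second coordinate starts at the root and ends at an accepting terminal. Every feasible plan gives such a path, and every such path has risk at most $(1+\delta)\varepsilon$. □

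Running the algorithm with $\varepsilon/(1+\delta)$ instead gives a plan that meets the original requirement and costs no more than the optimum at that stricter level, provided the stricter problem is feasible.

Theorem 11 applies, for example, to the following problems.

- **Capacity design on a tree.** Each link has a finite menu of capacities with arbitrary costs, and node demands are independent. One node per layer suffices. For fixed $p$ and $\delta$, the running time is $\exp(O(\log^6T))$ times a polynomial in the input size.
- **Lot sizing for $d$ items.** Demands are as in Proposition 2(i), and cumulative production levels are integers in $[0,U]$. A node records these levels, so $M\le T(U+1)^{2d}$. The arcs can express joint setup costs, shared capacities, and minimum lot sizes.

### 4.3. Polynomial-Time Generation of a Pattern

When costs are separable, a small loss in cost allows polynomial time. This covers the generation of a cheapest pattern, which is the pricing step of methods based on $p$-efficient points.

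We use two results of Grötschel et al. (1988). First, a rational submodular function on a product of finite chains, given by an evaluation oracle, can be minimized in polynomial time. Second, a rational linear program with polynomially many constraints can be solved in polynomial time, with a solution of polynomial support, if its dual has a polynomial-time separation algorithm.

**Theorem 12** *Fix $w$ and $\alpha>0$. Let $\xi$ have a register model of width $w$ with rational probabilities, and let $p\ge1/2$. Give each row a finite menu of upper bounds with nonnegative rational costs. Suppose that some selection has $F(z)\ge p$, and let $z^*$ be a cheapest one. In polynomial time, one can find a selection $z$ with $F(z)\ge p-\alpha$ and cost at most $1+\alpha$ times that of $z^*$.*

**Proof:** It suffices to obtain errors $O(\alpha)$, with absolute constants, for small rational $\alpha$. Apply Lemma 4 with total error $\alpha$, and let $\hat F$ be the rounded distribution function. Put $\beta=\alpha^5$. Let $\mu_t^*$ be the measure obtained from $\mu_0$ by applying the first $t$ matrices selected by $z^*$. Its mass is at least $1/4$.

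*(i) Enumeration.* Grouping greedily as in Lemma 4, split the stages into $k\le2/\beta+1$ consecutive blocks, each of which is a single stage or loses mass at most $\beta$ under $z^*$. Let $t_i$ be the last stage of block $i$.

Apply Lemma 6 with $\pi_0$ the law of the rounded registers at stage $t_i$ and with $m=1/4$, and round the mass. This gives a list of polynomially many nonnegative rational measures, computable without knowing $z^*$, one of which satisfies

$$\|\nu_i-\mu^*_{t_i}\|\le\beta^2 .$$

Set $\nu_0=\mu_0$. Since $k$ is bounded, we can enumerate the blocks, the measures $\nu_i$, and the values of $z^*$ on single-stage blocks. Consider the correct guess.

*(ii) A linear program for each longer block.* For a selection $y$ on block $i$, let $Q(y)$ be the product of its matrices. Find a distribution of $y$ of least expected cost such that

$$\mathbb E\,(\nu_{i-1}Q(y))(B)\ge\nu_i(B)-2\beta^2\quad\text{for every box }B.\tag{8}$$

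By Lemma 5, the restriction of $z^*$ is feasible.

There are polynomially many distinct constraints. Dual separation minimizes

$$\operatorname{cost}(y)-\sum_B\lambda_B\,(\nu_{i-1}Q(y))(B),\qquad\lambda\ge0.$$

For a fixed initial state and fixed inputs $\zeta_t$, the indicator that all rows of the block hold is a product of nondecreasing 0–1 functions of the individual $y_t$. It is therefore supermodular. The displayed function is thus submodular, and the program can be solved in polynomial time.

*(iii) Removal of large losses.* Write $\nu_{i-1}Q(y)=\nu_{i-1}P-\kappa(y)$, where $P$ is the product of the $P_t$ in the block and $\kappa(y)\ge0$. Taking the whole space in (8) gives

$$\mathbb E|\kappa(y)|\le\beta+4\beta^2\le2\beta.$$

Condition on the event $|\kappa(y)|\le2\beta/\alpha$, which has probability at least $1-\alpha$. Expectations of nonnegative quantities increase by a factor of at most $1+2\alpha$. In particular, each $\mathbb E\,\kappa(y)(B)$ increases by at most $4\alpha\beta$. After conditioning,

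$$\mathbb E\,(\nu_{i-1}Q(y)-\nu_i)(B)\ge-6\alpha\beta\quad\text{for every box }B.\tag{9}$$

By Lemma 5, (9) also holds for the fixed selections on single-stage blocks.

*(iv) Combination of the blocks.* Draw the selections $y_1,\dots,y_k$ independently and join them into $z$. Put

$$g_i=Q(y_{i+1})\cdots Q(y_k)\mathbf 1,\qquad V_i=(\nu_{i-1}Q(y_i)-\nu_i)\,g_i .$$

Then $\hat F(z)=|\nu_k|+\sum_iV_i$.

By (2), $g_i$ is an average of indicators of boxes, and it is independent of $y_i$. Given $y_{i+1},\dots,y_k$, the mean of $V_i$ is therefore at least $-6\alpha\beta$ by (9). Its variance is zero on single-stage blocks. On other blocks it is at most $(2\beta/\alpha)^2$, because the only random term is $\kappa(y_i)g_i\in[0,2\beta/\alpha]$.

The conditionally centered $V_i$ are martingale differences in reverse order. Their sum has variance $O(k\beta^2/\alpha^2)=O(\alpha^3)$. Chebyshev's inequality now gives $\hat F(z)\ge p-O(\alpha)$ with probability $1-O(\alpha)$.

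The expected cost is at most $1+2\alpha$ times that of $z^*$. As costs are nonnegative, some outcome has $\hat F(z)\ge p-O(\alpha)$ and costs at most $1+O(\alpha)$ times as much as $z^*$.

Each block distribution has polynomial support. We can therefore list all outcomes for all guesses, evaluate $\hat F$ by (3), and return the cheapest outcome that meets this probability bound. □

## 5. Lower Bounds

The constructions below use independent Bernoulli variables with a common success probability $s$, where $(1-s)^N=1-\varepsilon$. If the bounds require exactly $k$ of these variables to vanish and impose nothing else, the risk is $1-(1-s)^k$. This equals $\varepsilon$ for $k=N$. For $0\le c\le1$, the inequality $(1-\varepsilon)^c\le1-c\varepsilon$ gives

$$k\ge(1+c)N\quad\Longrightarrow\quad1-(1-s)^k\ge(1+c/2)\varepsilon.\tag{10}$$

### 5.1. Sharpness of the Exponent

**Theorem 13** *Let $w\ge2$, $0<\delta\le1/60$, and $0<\varepsilon\le1/2$. There is a register model of width $w$ with $T=O(w^2)$ rows for which every $\delta$-extension reading the rows in the given order has*

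$$\exp\big(\Omega(w\min\{w,\delta^{-2}\})\big)$$

*nodes. Only upper bounds on the rows are needed.*

**Proof:** Put $n=\min\{\lfloor w/2\rfloor,\lfloor(60\delta)^{-2}\rfloor\}$, $m=w-n$, and $N=mn$. Take an $m\times n$ array of Bernoulli variables and $N$ additional ones. The components of $\xi$ are, in order, the entries of the array, its $m$ row sums and $n$ column sums, and the additional variables. One register per sum gives width $w$. Each component will receive either the bound 0, in which case we call it *tight*, or a bound that it never exceeds.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all subsets of the array. A greedy choice therefore gives at least $e^{N/8}$ subsets at pairwise distance at least $N/4$. Each subset $E$ defines an input to the first $N$ layers by making its entries tight. We show that two different subsets $E,E'$ of this family reach different nodes.

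Let $D=\mathbf 1_E-\mathbf 1_{E'}$, and let $d_i\le n$ be the number of nonzero entries in row $i$ of $D$. A sum $W$ of $d$ independent signs has $\mathbb EW^2=d$ and $\mathbb EW^4\le3d^2$, so Hölder's inequality gives $\mathbb E|W|\ge\sqrt{d/3}$. For a uniform $y\in\{-1,1\}^n$, it follows that

$$\mathbb E\sum_i|(Dy)_i|\ \ge\ \sum_i\sqrt{d_i/3}\ \ge\ \frac{\sum_id_i}{\sqrt{3n}}\ \ge\ \frac{N}{4\sqrt{3n}}.$$

Fix a $y$ that attains this bound. The signs of $y$ and of $Dy$ split the array into four rectangles. After exchanging $E$ and $E'$ if necessary, one rectangle $R$ satisfies

$$|E\cap R|-|E'\cap R|\ge cN,\qquad c=\frac1{28\sqrt n}>2\delta.$$

Complete both inputs in the same way. Make the sums tight for all row and column indices other than those defining $R$. This requires every entry outside $R$ to vanish. Then make enough additional variables tight that the input beginning with $E'$ requires exactly $N$ variables to vanish.

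That input has risk $\varepsilon$ and must be accepted. The input beginning with $E$ requires at least $(1+c)N$ variables to vanish, so by (10) it must be rejected. Layer $N$ therefore has at least $e^{N/8}$ nodes. □

For fixed $p$ and $w^{-1/2}\le\delta\le1/60$, the logarithm of the smallest size for these instances thus lies between $\Omega(w\delta^{-2})$ and $O(w\delta^{-2}\log^5w)$.

### 5.2. Disjunctive Normal Forms and General Side Constraints

The diagram cannot be replaced by a DNF, and Theorem 11 needs some restriction on the deterministic constraints.

**Proposition 14** *The following statements hold even for independent Bernoulli rows.*

*(i) For $\delta<1/2$ and $T$ divisible by 4, covering $Z_p$ by orthants $z+\mathbb R_+^T$ contained in $Z_{p-\delta\varepsilon}$ can require $2^{T/4}$ orthants.*

*(ii) For fixed $\delta<1/12$, it is NP-hard to find, for a feasible instance of (1), a point that satisfies the deterministic constraints and has risk at most $(1+\delta)\varepsilon$.*

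**Proof:** *(i)* Let $T=4N$. All $\binom{4N}{N}$ binary vectors with $N$ zeros belong to $Z_p$. By (10), a point of $Z_{p-\delta\varepsilon}$ has fewer than $2N$ coordinates below 1. Its orthant contains at most $\binom{2N}{N}\le2^{-N}\binom{4N}{N}$ of these vectors.

*(ii)* Given a graph and an integer $N\ge1$, take $s=1/(2N)$ and $\varepsilon=1-(1-s)^N\le1/2$. Use a row $x_v\ge\xi_v$ for each vertex, and impose $x\ge0$ and $x_u+x_v\le1$ for each edge.

A vertex cover of size at most $N$ gives a feasible point, with $x_v=0$ on the cover and $x_v=1$ elsewhere. Conversely, $\{v:x_v<1\}$ is always a vertex cover. If the risk is at most $(1+\delta)\varepsilon$, then (10) bounds its size by $(1+2\delta)N$. Approximating minimum vertex cover within any fixed factor below $7/6$ is NP-hard (Håstad, 2001). □

## 6. Conclusion

With a relative tolerance $\delta$ in the risk, a probabilistic constraint of width $w$ has a Boolean extension whose size is exponential in $w/\delta^2$, up to logarithmic factors in the exponent. The bound does not involve the number of scenarios, and the number of rows enters its exponent only through those factors. This yields linear formulations and approximation schemes for non-convex problems with many dependent rows.

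The results are worst-case guarantees. The exponents are large, and we report no computational tests. We have not determined whether fixed $w$, $p$, and $\delta$ always allow a diagram of size polynomial in $T$, nor whether Theorem 13 remains true when the rows may be reordered.
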